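# Fast Algorithms for Euclidean Diameter and Complete-Linkage Clustering in Four Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the diameter of a four-dimensional point set with polynomially bounded integer coordinates can be computed exactly in almost-linear work. For every fixed $\varepsilon>0$, we give a deterministic parallel algorithm that finds the diameter, or a bichromatic farthest pair, of $n$ points in $\{0,\dots,U\}^4$ in $O(nU^\varepsilon)$ work and depth polylogarithmic in $U$. For $U=n^{O(1)}$ this gives $O(n^{1+\varepsilon})$ work, whereas the best known exponent has been $4/3$ since 1992.

The algorithm rests on a new pair decomposition: in $\mathbb R^4$, the nearly farthest pairs can be covered by products of sets so that each point is used only a few times. We also compute the exact complete-linkage dendrogram in $O(nU^\varepsilon)$ sequential time. In five dimensions, these problems are at least as hard as Hopcroft's problem. Four is therefore the last dimension with such bounds, unless Hopcroft's problem on integers has an almost-linear algorithm.

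## 1 Introduction

This paper considers two related problems on $n$ points in Euclidean space. The *bichromatic farthest pair* (BCFP) problem asks for a red point and a blue point at maximum distance, and includes the *diameter* problem as a special case. *Complete-linkage clustering* builds a hierarchy by repeatedly merging the two clusters whose BCFP distance is smallest. The root of this hierarchy has height equal to the diameter, so a faster exact clustering algorithm requires a faster diameter algorithm.

Our starting point is the work of Wang, Yu, Gu, and Shun [17] on parallel hierarchical clustering. They obtain single-linkage and HDBSCAN\* dendrograms from a well-separated pair decomposition [7] and bichromatic closest pair computations, and they point to other linkage criteria as further applications. The bichromatic computations dominate their work bounds. For complete linkage, the corresponding bottleneck is BCFP.

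In three dimensions, the diameter takes $O(n\log n)$ time [11, 16], and efficient parallel algorithms are known [3]. In four dimensions, range searching gives $O(n^{4/3+\varepsilon})$ time [2]. To our knowledge, this exponent has not been improved, even for polynomially bounded integer coordinates. A $(1+\xi)$-approximation in $\mathbb R^4$ takes roughly $n+\xi^{-3/2}$ time [5, 8]. Krznaric and Levcopoulos [14, 15] compute complete-linkage clusterings in near-linear time in the plane. In higher dimensions, their Euclidean algorithm is approximate.

The exponent $4/3$ has a natural explanation. Linearizing BCFP in $\mathbb R^4$ gives halfspace emptiness in $\mathbb R^5$. That problem is at least as hard as Hopcroft's point-line incidence problem [12], for which $4/3$ is conjectured to be optimal [9]. Recently, Cheng, Mo, and Ding [10] overcame the same exponent for bichromatic closest pairs and minimum spanning trees in *three* dimensions, on the real RAM. Their work is the closest to ours. Like them, we combine a forbidden configuration of nearly tight pairs with a counting argument. Our configuration and algorithm are different, and we do not use their results.

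We show that the geometry of farthest pairs allows almost-linear work in *four* dimensions. Where a well-separated pair decomposition groups pairs of points by location, our decomposition groups them by how close their distance is to the maximum. We prove that a small decomposition always exists. The algorithm finds one by parallel set cover on a few representative points, and refines it for a constant number of rounds.

Our contributions are as follows, for every fixed $\varepsilon>0$:

- A cover of the nearly farthest pairs in $\mathbb R^4$ with low overlap (Theorem 3.1).
- A deterministic parallel algorithm for exact BCFP and diameter in $\{0,\dots,U\}^4$, with $O(nU^\varepsilon)$ work and polylogarithmic depth (Theorem 3.2).
- An $O(nU^\varepsilon)$-time algorithm for the exact complete-linkage dendrogram (Theorem 5.2).

The results are theoretical. The exact algorithms need bounded precision, and their constants are very large.

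Section 2 gives definitions and Section 3 presents the parallel algorithm. Section 4 proves that the covers exist, which is the main part of the paper. Section 5 constructs the dendrogram, and Section 6 concludes. The Appendix treats five dimensions.

## 2 Preliminaries

### 2.1 Problem Definitions

**BCFP and Diameter.** The input is two nonempty sets $A,B\subseteq\{0,\dots,U\}^4$ with $n=|A|+|B|$, so $\log n=O(\log U)$. The output is a pair in $A\times B$ maximizing $|a-b|$. The diameter problem is the case $A=B$.

**Complete Linkage.** Starting from singletons, we repeatedly merge two clusters with minimum BCFP distance, breaking ties arbitrarily. The *dendrogram* is the tree of merges, and the *height* of a merge is that distance. Heights are non-decreasing, and each equals the diameter of the cluster created.

### 2.2 Parallel Primitives

We use the work-depth model with words of $O(\log U)$ bits. Prefix sum, filter, and maximum take linear work and logarithmic depth.

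We also use the deterministic algorithm of Berger, Rompel, and Shor [6] for **weighted set cover**. On a universe of $m$ elements, it returns a cover of weight $O(\log m)$ times the optimum, in polynomial work and depth polylogarithmic in the instance size and the largest weight.

### 2.3 Relevant Techniques

**Frames.** Given a finite set $Y\subset\mathbb R^4$, pick $y_0\in Y$. Then repeatedly pick the point $y_i$ farthest from the affine hull of the earlier points, until that hull contains $Y$. We call these at most five points a *frame*. It takes linear work and logarithmic depth to compute.

Back substitution writes each $y-y_0$ in terms of the $y_i-y_0$ with coefficients of absolute value at most $1,2,4,8$. So each $y\in Y$ is an affine combination of the frame whose coefficients have absolute sum at most $31$.

**Lifting.** For any number $T$, we have $T-|a-b|^2=\langle\hat a,\hat b\rangle$, where $\hat a=(T-|a|^2,-1,2a)$ and $\hat b=(1,|b|^2,b)$ lie in $\mathbb R^6$. By Cramer's rule, a maximum-volume basis chosen from a finite set of vectors expresses every vector of the set with coefficients in $[-1,1]$.

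**Notation.** In the structural results, $A$ and $B$ are finite multisets in $\mathbb R^4$, scaled so that $|a-b|\le1$ for all $a\in A$ and $b\in B$.

| Notation | Definition |
|---|---|
| $\sigma(a,b)$ | The *slack* $1-\lvert a-b\rvert^2$, which is nonnegative on $A\times B$ |
| $G_s$ | The bipartite graph of pairs in $A\times B$ with slack at most $s$ |
| $\Lambda$ | A precision parameter, with $s\ge1/\Lambda$ |

## 3 Parallel Farthest Pair and Diameter

### 3.1 Tight Pair Covers

Listing $G_s$ is too expensive, since it can have quadratically many edges. We instead cover it by products, which may include pairs of somewhat larger slack. Section 4 proves the following theorem.

**Theorem 3.1.** *For every $\varepsilon>0$, the following holds for all sufficiently large $\Lambda$. Let $A,B\subset\mathbb R^4$ have at most $\Lambda$ points each, with $|a-b|\le1$ on $A\times B$, and let $s\ge1/\Lambda$. Then there are sets $A_i\subseteq A$ and $B_i\subseteq B$ such that*
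$$G_s\subseteq\bigcup_i A_i\times B_i\subseteq G_{\Lambda^\varepsilon s},$$
*and each point belongs to at most $\Lambda^\varepsilon$ of these sets.*

### 3.2 The Parallel Algorithm

Fix a small $\gamma\in(0,1/4)$ and let $\kappa=\lceil U^{\gamma^2}\rceil$. We assume that $U$ is large, since otherwise the input has constant size. Let $D$ be the unknown BCFP distance.

The algorithm keeps a list $\mathcal L$ of pairs $(X,Y)$, with $X\subseteq A$ and $Y\subseteq B$, and a number $S$. It maintains two invariants:

- Every farthest pair lies in some $X\times Y$.
- All squared distances in each $X\times Y$ lie in $[D^2-S,D^2]$.

```
Algorithm 1: Parallel BCFP
1  L = {(A,B)},  S = 4U^2
2  while S >= U^γ do
3      g = ceil(S / U^γ)
4      par-for (X,Y) in L do Compress(X,Y,g)
5      T = 62g + the largest squared distance between a red and a
               blue representative of the same pair in L
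6      par-for (X,Y) in L do replace (X,Y) by Refine(X,Y,T,g)
7      S = 806 κ g
8  par-for (X,Y) in L do Compress(X,Y,1)
9  return the farthest red-blue representatives over all pairs in L
```

**Compress.** We compute a frame $(y_i)$ of $Y$ and label each $a\in X$ by the numbers $\lfloor|a-y_i|^2/g\rfloor$. We label $Y$ symmetrically, and choose one *representative* point per label. By the second invariant, there are $O(U^{5\gamma})$ representatives.

Suppose that $a$ and $a'$ have the same label. The function $y\mapsto|a-y|^2-|a'-y|^2$ is affine and has absolute value at most $g-1$ on the frame, and hence at most $31(g-1)$ on $Y$. Replacing both endpoints by representatives therefore changes a squared distance by at most $62(g-1)$. In particular, $D^2\le T\le D^2+62g$.

**Refine.** We solve a set cover instance on the representatives of $(X,Y)$. Its universe consists of the pairs with $T-|a-b|^2\le124g$. Let $t=124\kappa g$. Each set $I$ of at most six red representatives defines a candidate $X_I\times Y_I$, where
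$$Y_I=\{b:\ T-|a-b|^2\le t\ \text{ for all }a\in I\},\qquad X_I=\{a:\ T-|a-b|^2\le6t\ \text{ for all }b\in Y_I\}.$$
The weight of a candidate is the number of points of $X$ and $Y$ that it represents. We run the algorithm of [6], expand each chosen candidate to the points that it represents, and return the resulting pairs.

**Theorem 3.2.** *For every fixed $\varepsilon>0$, we can compute an exact BCFP, and hence the diameter, of $n$ points in $\{0,\dots,U\}^4$ deterministically in $O(nU^\varepsilon)$ work and $\log^{O(1)}U$ depth.*

*Proof.* The representatives of a farthest pair satisfy $T-|a-b|^2\le124g$, so Refine preserves the first invariant. Every pair of points in an expanded candidate has $D^2-|a-b|^2\le6t+62g\le806\kappa g$, which gives the second. Compression with $g=1$ has no error, so the output is exact.

Each round divides $S$ by at least $U^{\gamma/2}$, so there are at most $5/\gamma$ rounds.

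We next bound the growth of $\mathcal L$. Scale the representatives of $(X,Y)$ by $1/\sqrt T$. Apply Theorem 3.1 with $\Lambda=U^5$, exponent $\gamma^2/5$, and $s=124g/T\ge U^{-2}$. This covers the universe by products $X'\times Y'$ on which $0\le T-|a-b|^2\le t$, with total weight at most $\kappa(|X|+|Y|)$.

Each such product lies in a candidate. Indeed, choose $I\subseteq X'$ whose lifts form a maximum-volume basis. Then $Y'\subseteq Y_I$ and $X'\subseteq X_I$.

A candidate may be heavier than the product it contains, so we must also allow Refine to choose sub-products of candidates. To keep their number polynomial, it selects them by the following two-step procedure, with [6] used in the second step.

1. Give each candidate $I$ a variable $z_{I,v}\ge0$ for each of its representatives $v$, and a variable $f_{I,ab}\ge0$ for each universe element $(a,b)$ that it contains. Minimize $\sum_{I,v}\operatorname{weight}(v)z_{I,v}$ subject to $\sum_If_{I,ab}\ge1$ and $f_{I,ab}\le\min(z_{I,a},z_{I,b})$. The products above show that the optimum is at most $\kappa(|X|+|Y|)$.
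2. Run set cover on the sub-products $\{a\in X_I:z_{I,a}\ge\theta\}\times\{b\in Y_I:z_{I,b}\ge\theta\}$ for $\theta>0$. There are polynomially many. Integrating over $\theta$ gives a fractional cover whose weight is at most the objective value. The integrality gap of set cover and the approximation factor of [6] are both $O(\log U)$.

Step 1 can be done approximately in parallel, as follows. Let $m$ be the number of candidates. We restrict the values $z_{I,v}$ to $0$ and the powers of two in $[1/(2m),1]$, which loses only a constant factor. A constant-factor solution is all that Step 2 needs. Lemma 3.3 below gives a direct way to obtain a suitable polynomial family of sub-products, with no linear program, and this is the version that we use for the depth bound. By that lemma, the family contains a cover of weight $\kappa^{O(1)}(|X|+|Y|)$.

Each round thus multiplies $\sum(|X|+|Y|)$ by $\kappa^{O(1)}\log U=U^{O(\gamma^2)}$, and this sum never exceeds $nU^{O(\gamma)}$. Processing a pair takes $(|X|+|Y|)U^{O(\gamma)}$ work and polylogarithmic depth, using one filter per label and per chosen product. Taking $\gamma$ small enough proves the theorem. ∎

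It remains to specify the sub-products that Refine passes to the set cover algorithm.

**Lemma 3.3.** *From the $N$ representatives of $(X,Y)$, we can list $U^{O(\gamma)}$ sub-products of candidates, in $U^{O(\gamma)}$ work and polylogarithmic depth, that contain a cover of the universe in which each representative is used $\kappa^{O(1)}$ times.*

*Proof.* We use a property of the cover built in Section 4.4, stated there as Corollary 4.7. Call a set of red representatives *simple* if it consists of all red representatives whose lifts lie in $\{\sum_{a\in I}c_a\hat a:|c_a|\le1\}$, for some set $I$ of at most six red representatives with independent lifts. Define simple blue sets in the same way. We list all $N^{O(1)}$ products of two simple sets on which $T-|a-b|^2\le t$. Each lies in a candidate, by the argument above. Corollary 4.7 says that Theorem 3.1 holds with simple sets, which gives the required cover. ∎

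For real inputs, rounding to a grid with $U=O(1/\xi)$ gives a $(1+\xi)$-approximate diameter in $O(n\xi^{-\varepsilon})$ work.

## 4 Existence of Tight Pair Covers

Call a graph $E\subseteq G_s$ **open** if every path $a',b,a,b'$ on four distinct vertices of $E$ has $\sigma(a',b')>100s$. Sections 4.1–4.3 show that open graphs are sparse. Section 4.4 deduces that $G_s$ has a cover with low overlap.

Fix $\varepsilon\in(0,1]$, and let $Q=\lceil1000/\varepsilon\rceil$ and $K=\Lambda^{1/Q}$. We take $\Lambda$ sufficiently large in terms of $Q$. In Sections 4.1–4.3, $O(\cdot)$ hides absolute constants, and $O_Q(\cdot)$ hides constants depending on $Q$.

### 4.1 Geometry of Open Graphs

Let $\delta$ be a small absolute constant. To bound $|E|$, we may split $A$ and $B$ into $O(1)$ parts and assume that each has diameter at most $\delta$. We may also assume that all degrees are at least two, since repeatedly deleting vertices of smaller degree loses at most $|A|+|B|$ edges.

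Consider a path $a',b,a,b'$ in $E$, and write $u=a'-a$, $v=b'-b$, and $e=a-b$. Then
$$2\langle u,v\rangle=\sigma(a',b')+\sigma(a,b)-\sigma(a',b)-\sigma(a,b')\ge98s.$$
Hence $s\le\delta^2$ and $|u|,|v|\ge s/\delta$. Comparing the lengths of the three edges gives
$$2\langle u,e\rangle=-(|u|^2+s_1),\qquad2\langle v,e\rangle=|v|^2+s_2,\qquad|s_1|,|s_2|\le s.$$
In particular, $|\langle u,e\rangle|\le\delta|u|$ and $|\langle v,e\rangle|\le\delta|v|$.

Let $\bar u$ be the projection of $u$ onto $e^\perp$. We call it a *projected chord* at $(a,b)$. It has $|\bar u|\ge|u|/2$, and
$$-\langle\bar u,a-b'\rangle=\langle\bar u,v\rangle=\langle u,v\rangle+\frac{(|u|^2+s_1)(|v|^2+s_2)}{4|e|^2}\ge s.\tag{1}$$
This inequality is specific to farthest pairs. For closest pairs, $\langle u,v\rangle$ has the opposite sign and the two terms can cancel.

The next lemma shows that nearly opposite projected chords at one point can have only a few directions.

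**Lemma 4.1.** *Let $Y$ be a set of unit vectors in $\mathbb R^4$ with pairwise distances in $[1/\Lambda,1]$. Suppose that each $y\in Y$ has unit vectors $t_y,t'_y$ with $|t_y+t'_y|\le\varphi$ that are orthogonal to $y$ and have negative inner product with every other element of $Y$. Then there are $O_Q(1)$ lines through the origin such that every $t_y$ is within distance $O(K^2\varphi)$ of one of them.*

*Proof.* A singleton needs one line. Otherwise, let $y_1,y_2$ be a farthest pair of $Y$, at distance $\ell$. Let $y_3\in Y$ be farthest from $\operatorname{span}(y_1,y_2)$, at distance $\omega\le\ell$.

Write $y\in Y$ as $\alpha y_1+\beta y_2+r$ with $r\perp y_1,y_2$. Put $c=1-\ell^2/2$ and $d_i=|y-y_i|$. Taking inner products with $y_1$ and $y_2$ gives
$$2\beta(1-c^2)=\ell^2-d_2^2+cd_1^2.$$
So $d_1^2/(4\ell^2)\le\beta\le2$, and symmetrically for $\alpha$.

Suppose that $d_1,d_2\ge\ell/K$, and let $k=t_y+t'_y$. Since $k\perp y$,
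$$0<\alpha|\langle k,y_1\rangle|+\beta|\langle k,y_2\rangle|=\langle k,r\rangle\le\varphi\omega.$$
Thus $\omega>0$, and $|\langle k,y_i\rangle|=O(K^2\varphi\omega)$ for $i=1,2$. Expanding $y_3$ as above gives the same bound for $i=3$. The sign condition implies $|\langle t_y,y_i\rangle|\le|\langle k,y_i\rangle|$.

The Gram–Schmidt basis of $y_1,y_2,y_3$ consists of combinations with coefficients $O(1/\omega)$. So $t_y$ is within $O(K^2\varphi)$ of the orthogonal complement of these three vectors. In $\mathbb R^4$, this complement is a single line.

The remaining vectors form two sets of diameter at most $2\ell/K$, on which we recurse. The recursion has depth $O(Q)$. ∎

### 4.2 Matching Triangles

A *triangle* $\tau=(b;a_1,a_2,a_3)$ is a point $b\in B$ with three distinct neighbors in $E$. Its $p$-th edge is $(a_p,b)$. We look for many triangles such that any two sharing a corner nearly coincide when viewed from the line through their two points of $B$.

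**Lemma 4.2.** *Let $E'\subseteq E$ with $|E'|\ge K|B|$. There are a unit vector $w$ and at least $|E'|/K^{300}$ edge-disjoint triangles in $E'$ with the following property. If two of them, $(b;a_1,a_2,a_3)$ and $(b';a'_1,a'_2,a'_3)$, have $a_p=a'_p$ for some $p$, then:*

1. *The direction of $v=b'-b$ is within $O(\delta)$ of $\pm w$.*
2. *For each $q$, we have $a'_q-a_q=\sum_{r=1}^3\epsilon_{qr}(a_r-b)+\lambda_qv$ with $\sum_r|\epsilon_{qr}|\le1/K$.*

*Proof.* **Choosing chains.** Partition the unit sphere into $O(1)$ *caps* of diameter $\delta$. Define the *magnitude* of $z>0$ as $\lfloor\log_Kz\rfloor$. Order the $E'$-neighbors of each $b$ arbitrarily, and color each pair by the magnitude and cap of its forward difference. There are $O_Q(1)$ colors.

For three neighbors of $b$, let $\Delta$ be the volume of the three-dimensional parallelepiped spanned by their differences from $b$. Suppose that their three pairs have the same color. Let $\bar u_+,\bar u_-$ be the projected chords from the middle point, let $t_+,t_-$ be their unit directions, and let $k=t_++t_-$. Then $|k|=O(\delta)$, and $|k|\ge s$ by (1). Also,
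$$\Delta=\Theta(|\bar u_+|\,|\bar u_-|\,|k|),\tag{2}$$
so $\Lambda^{-4}\le\Delta\le1$. Color the triple by the magnitude of $\Delta$ and the cap of a unit normal to its parallelepiped. Again there are $O_Q(1)$ colors.

Apply Ramsey's theorem, first to pairs and then to triples. Any sufficiently large constant number of neighbors contains a *chain* $a_0,\dots,a_4$ with one pair color and one triple color. Extracting chains greedily and keeping the most common colors gives $\Omega_Q(|E'|)$ edge-disjoint chains.

For some common $x$, $h$, and $w$, all distances within these chains lie in $[x,Kx]$, all volumes lie in $[xh,Kxh]$, and all normals are within $\delta$ of $w$. Since each volume is at most $Kx$, we have $h\le K$. The triangle of a chain is $(b;a_1,a_2,a_3)$.

**Labeling.** Fix $p\in\{1,2,3\}$. Define $t_\pm$ and $k$ from the triple $a_{p-1},a_p,a_{p+1}$. By (2), $|k|=O(Kh/x)$.

For each $a\in A$, apply Lemma 4.1 to the vectors $(a-b)/|a-b|$ of the chains with $a_p=a$. Inequality (1) gives both the sign condition and the separation. We obtain $O_Q(1)$ numbered lines for $a$, and each $t_+$ is within $O(K^3h/x)$ of one of them.

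For $q\in\{1,2,3\}\setminus\{p\}$, write $a_q-a_p=\bar u_q+c_qe$, where $e=a_p-b$ and $|c_q|\le1$. The volume bound puts $\bar u_q$ within $O(Kh)$ of the line spanned by $t_+$. So $\bar u_q$ lies in a fixed box around the assigned line, with length $2Kx$ and three widths $O(K^4h)$.

Let $\eta=K^{-7}$, and subdivide this box into boxes with sides $\eta x,\eta h,\eta h,\eta h$. Label the chain with:

- the number of its line;
- the caps of $t_+$ and $k/|k|$;
- for both values of $q$, the index of the small box containing $\bar u_q$, and $\lfloor c_q/\eta\rfloor$.

Over all three values of $p$, there are $O_Q(K^{288})$ labels. We keep the chains with the most common label.

**Property 1.** Take two remaining chains with $a_p=a'_p$. By (1), the vectors $t_+$ and $k$ have positive inner product with $v$, and their primed counterparts have negative inner product with $v$. The caps agree, so $v/|v|$ has inner product $O(\delta)$ with $t_+$ and with $k/|k|$. The same holds for $e/|e|$.

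These three unit vectors have pairwise inner products $O(\delta)$, and they span the parallelepiped of $a_{p-1},a_p,a_{p+1}$. Hence $v/|v|$ is within $O(\delta)$ of $\pm w$.

**Property 2.** By Property 1, every vector $z$ has a unique expansion $\sum_r\epsilon_r(a_r-b)+\lambda v$, and the first sum has length $O(|z|)$. Define the seminorm $\|z\|=\sum_r|\epsilon_r|$. We have $\|v\|=0$, $\|e\|=1$, and $\|\bar u_q\|\le3$.

The two projected chords have length at most $Kx$ and span area at least $xh$. Therefore $\|z\|=O(K|z|/h)$ for every $z$.

Let $d$ be a unit vector along the assigned line, and write $\bar u_q=\lambda d+r$ with $|r|=O(K^4h)$. If $|r|\le x/4$, then $|\lambda|\ge x/4$. Otherwise, $x=O(K^4h)$. In both cases, $\|xd\|=O(K^5)$.

The small boxes agree, so $\|\bar u'_q-\bar u_q\|=O(\eta K^5)$. Finally,
$$a'_q-a_q=(\bar u'_q-\bar u_q)+(c'_q-c_q)e-c'_qv,$$
which has seminorm $O(K^{-2})\le1/K$. The case $q=p$ is trivial. ∎

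### 4.3 Open Graphs Are Sparse

For a triangle $\tau$ and a point $g\in B$, write $\sigma(\tau,g)=\max_r\sigma(a_r,g)$. The next lemma turns a bound on this quantity at one length scale into a much better bound at a shorter scale.

**Lemma 4.3.** *Let $\tau,\tau'$ be triangles from Lemma 4.2 with $a_p=a'_p$, and let $v=b'-b$. Suppose that for each $q\ne p$ there are edges $(a_q,g)$ and $(a'_q,g')$ of $E$ with*
$$\langle g-b,v\rangle\ge2|v|^2,\qquad\langle g'-b',v\rangle\le-2|v|^2,\qquad\sigma(\tau,g),\ \sigma(\tau',g')\le H.$$
*Then $\sigma(\tau,b')\le5H/K$.*

*Proof.* Fix $q\ne p$, and map $\mathbb R^4$ to the plane by
$$\Phi(y)=\bigl(\langle y-b,v\rangle,\ \langle y-b,y-b'\rangle\bigr)/|v|^2.$$
Then $\Phi(b)=(0,0)$ and $\Phi(b')=(1,0)$, and every image $(\phi_1,\phi_2)$ has $\phi_2\ge\phi_1(\phi_1-1)$. So $\Phi(g)$ and $\Phi(g')$ lie above the horizontal axis, with first coordinates at least $2$ and at most $-1$, respectively.

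The segments $\Phi(b)\Phi(g)$ and $\Phi(b')\Phi(g')$ therefore cross above the interval $(0,1)$. This gives $\lambda,\lambda'\in(0,1/2)$ with
$$(1-\lambda)\Phi(b)+\lambda\Phi(g)=(1-\lambda')\Phi(b')+\lambda'\Phi(g').$$
For $z\in\mathbb R^4$, define
$$F(z)=(1-\lambda)\sigma(z,b)+\lambda\sigma(z,g)-(1-\lambda')\sigma(z,b')-\lambda'\sigma(z,g').$$
The terms $|z|^2$ cancel, so $F$ is affine. Both $|y-b|^2$ and $|y-b'|^2$ are affine functions of $\Phi(y)$, so $F(b)=F(b')=0$.

Let $W=\max_r|F(a_r)|$. Property 2 now gives $|F(a'_r)-F(a_r)|\le W/K$ for each $r$. Since slacks on $A\times B$ are nonnegative, $F(a_r)\le s+H$ and $F(a'_r)\ge-(s+H)$. Hence $W\le2(s+H)$.

At position $q$, we have the stronger bounds $F(a_q)\le s-\sigma(a_q,b')/2$ and $F(a'_q)\ge-s$. Thus
$$\sigma(a_q,b')\le4s+4(s+H)/K.$$
Openness, applied to the path $a_q,b,a_p,b'$, gives $\sigma(a_q,b')>100s$. Together these imply $\sigma(a_q,b')\le5H/K$. The remaining value $\sigma(a_p,b')\le s$ is smaller. ∎

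We now find enough scales to apply this lemma $Q+1$ times.

**Theorem 4.4.** *For every $\varepsilon>0$ and all sufficiently large $\Lambda$, every open graph $E\subseteq G_s$ with $s\ge1/\Lambda$ has at most $\Lambda^\varepsilon(|A|+|B|)$ edges.*

*Proof.* Since $\varepsilon$ is arbitrary, it suffices to prove this after the reductions of Section 4.1. Suppose that the bound fails.

**Choosing the triangles.** Let $J=Q^2$ and $\rho=\lceil(4\Lambda)^{1/J}\rceil$. Place nested grids of side lengths $\rho^{-j}$, for $0\le j\le J$, on a unit cube containing $B$. Two edges are in the same *$j$-cell* if they share their endpoint in $A$ and their other endpoints lie in the same level-$j$ cube. A $J$-cell contains one edge, since two neighbors of a point are at distance at least $s$.

Round the cell sizes down to powers of two and apply the pigeonhole principle. This gives $E'\subseteq E$ with $|E'|\ge\Lambda^{-o(1)}|E|$ such that each $j$-cell meeting $E'$ has between $M_j$ and $2M_j$ edges of $E$. Here $M_J=1$ and $M_0\ge\Lambda^\varepsilon/K$. A $(j-1)$-cell has at most
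$$R_j=\min(2M_{j-1}/M_j,\ \rho^4)$$
subcells that meet $E'$, and $\prod_jR_j\le2^JM_0\le KM_0$.

Apply Lemma 4.2 to $E'$ to get a family $\mathcal T'$. For each triangle and each $p$ and $j$, count the triangles of $\mathcal T'$ whose $p$-th edge is in the same $j$-cell as its own. Pigeonhole on these counts, rounded to powers of two, to get $\mathcal T\subseteq\mathcal T'$ with
$$|\mathcal T|\ge\Lambda^{-o(1)}|\mathcal T'|\ge|E|/K^{301}.$$
Let $X_{p,j}$ be the number of $j$-cells containing a $p$-th edge of $\mathcal T$. By the choice of $\mathcal T$, each such cell contains at most $\Lambda^{o(1)}|\mathcal T|/X_{p,j}$ of these edges.

**Finding common scales.** Let $r_{p,j}=X_{p,j}/X_{p,j-1}\le R_j$ and $r_j=\min_pr_{p,j}$. Since $X_{p,J}=|\mathcal T|$ and $X_{p,0}\le|E|/M_0$, we have $\prod_jr_{p,j}\ge M_0/K^{301}$. Hence
$$\prod_jr_j\ \ge\ \prod_j\frac{r_{1,j}r_{2,j}r_{3,j}}{R_j^2}\ \ge\ \frac{M_0}{K^{905}}\ >\ K^{14}.$$
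Call $j$ *rich* if $r_j\ge K^{1/J}$. With fewer than $3Q$ rich levels, the product would be at most $K\rho^{12Q}\le K^{14}$. So we can choose rich levels $j_1<\dots<j_{Q+2}$ with gaps of at least two.

**Pruning.** Let $\mathcal T_0=\mathcal T$. Keep $\tau\in\mathcal T_{i-1}$ in $\mathcal T_i$ if, for each $p$ and each sign, it has a *partner* $\tau'\in\mathcal T_{i-1}$. This means that their $p$-th edges share a $(j_i-1)$-cell and that $\pm\langle b'-b,w\rangle\ge\rho^{-j_i}$.

Fix $p$, a sign, and a $(j_i-1)$-cell. The triangles without a partner have $\langle b,w\rangle$ within $\rho^{-j_i}$ of its extreme value. By Property 1, they occupy $O(1)$ subcells. The step therefore removes at most $\Lambda^{o(1)}|\mathcal T|/r_{j_i}=o(|\mathcal T|)$ triangles in total, and $\mathcal T_{Q+2}$ is nonempty.

**Iterating.** We claim that every $\tau\in\mathcal T_i$ and each of its step-$i$ partners satisfy $\sigma(\tau,b')\le(5/K)^{i-1}$. For $i=1$, this holds because slacks are at most $1$.

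Now let $\tau\in\mathcal T_{i+1}$ have a partner $\tau'\in\mathcal T_i$, so that $|b'-b|\le2\rho^{-j_i-1}$. Both triangles have step-$i$ partners at every position and with both signs. These are at distance at least $\rho^{-j_i}$, in directions close to $\pm w$. They supply the points $g$ and $g'$ of Lemma 4.3 with $H=(5/K)^{i-1}$, which proves the claim.

For $i=Q+2$, we get $\sigma(\tau,b')\le(5/K)^{Q+1}<1/\Lambda\le s$. This contradicts openness. ∎

### 4.4 From Sparsity to Covers

Consider a nonempty graph contained in $G_s$, with $Z$ edges. Let $\mu(a)=\deg(a)/Z$ and $\nu(b)=\deg(b)/Z$. For odd $r$, let $P_r$ be the joint distribution of the endpoints of an $r$-step random walk started from $\mu$. Theorem 4.4 implies that these endpoints often have small slack.

**Lemma 4.5.** *For each fixed $i$, we have $P_{3^i}(G_{100^is})\ge\Lambda^{-o(1)}$, uniformly over all such graphs.*

*Proof.* The case $i=0$ is trivial. Let $s'=100^is$, and let $\pi$ be the restriction of $P_{3^i}$ to $G_{s'}$. By induction, its mass is $m\ge\Lambda^{-o(1)}$. Put $m'=P_{3^{i+1}}(G_{100s'})$. By reversibility,
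$$m'\ge\sum_{(a',b')\in G_{100s'}}\ \sum_{a,b}\frac{\pi(a',b)\,\pi(a,b)\,\pi(a,b')}{\nu(b)\,\mu(a)}.$$

Let $\chi=\Lambda^{o(1)}\ge1$ bound the number of edges per vertex in Theorem 4.4, and let $N=\lceil4\chi/m\rceil$. Replace each vertex $v$ by $N\deg(v)$ copies. Join copies of $a$ and $b$ independently with probability $\pi(a,b)/(Z\mu(a)\nu(b))\le1$.

This graph has $2NZ$ vertices and $N^2Zm$ edges in expectation. The expected number of paths violating openness at threshold $s'$ is at most $N^4Zm'$. Deleting one edge from each leaves an open graph. So $Nm-N^3m'\le2\chi$, and $m'\ge2\chi/N^3\ge\Lambda^{-o(1)}$. ∎

The next proof combines two known ideas. One is an extremal choice that prevents concentration, as in Wolff's two-ends reduction [18]. The other is that random walks spread when small sets expand, as in Arora, Barak, and Steurer [4].

**Lemma 4.6.** *Under the assumptions of Theorem 3.1, let $H\subseteq G_s$ be nonempty. There is a product $X\times Y\subseteq G_{\Lambda^\varepsilon s}$ containing at least $\Lambda^{-\varepsilon}\deg_H(X\cup Y)>0$ edges of $H$, where $\deg_H$ denotes the sum of degrees.*

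*Proof.* Discard isolated vertices, translate the points into a ball of radius $2$ about the origin, and lift them with $T=1$. For a set $X$ on either side, let $V(X)$ be the volume of the convex hull of its lifts, their negatives, and the ball of radius $\Lambda^{-2}$ about the origin. This volume is between $\Omega(\Lambda^{-12})$ and $O(1)$.

Suppose that $\sigma(\cdot,b)$ has maximum $t>0$ on $X$, and is at most $t'\ge s$ on $X'\subseteq X$. Then
$$V(X')\le6(t'/t)V(X).\tag{3}$$
Indeed, the central section of a symmetric convex body is the largest of its parallel sections, and the body contains a double cone over it. The same holds with the sides exchanged.

Let $\theta=\varepsilon/30$, and choose $X$ and $Y$ to maximize
$$\frac{|H\cap(X\times Y)|}{\deg_H(X\cup Y)^{1+\theta}\,\bigl(V(X)V(Y)\bigr)^\theta}.$$
Let $\psi=|H\cap(X\times Y)|/\deg_H(X\cup Y)$. Comparison with the whole graph gives $\psi\ge\Lambda^{-27\theta}/2\ge\Lambda^{-\varepsilon}$. It remains to bound the slack on $X\times Y$.

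Define $\mu$, $\nu$, and $P_r$ from the graph $H\cap(X\times Y)$. Each vertex keeps at least a $\psi$ fraction of its $H$-degree in this graph, since otherwise deleting it would increase the objective. For $X'\subseteq X$ and $Y'\subseteq Y$, we thus have $\deg_H(X'\cup Y')\le(\mu(X')+\nu(Y'))\deg_H(X\cup Y)$. Comparing with $(X',Y')$, $(X',Y)$, and $(X,Y')$ gives
$$P_1(X'\times Y')\le\bigl(\mu(X')+\nu(Y')\bigr)^{1+\theta},\tag{4}$$
$$\mu(X')\le\bigl(V(X')/V(X)\bigr)^\theta,\qquad\nu(Y')\le\bigl(V(Y')/V(Y)\bigr)^\theta.\tag{5}$$

**The walk spreads.** Let $R=\Lambda^{\varepsilon\theta/7}$ and $\lambda=R^{-\theta/2}$. Take a measure of mass at most $1$ on $X$ whose density relative to $\mu$ is at most $C$, where $C\ge R^2$, and apply one step of the walk.

Let $X'$ be the set where the old density exceeds $\lambda C$, and $Y'$ the set where the new density exceeds $2\lambda C$. Both $\mu(X')$ and $\nu(Y')$ are at most $1/(\lambda C)\le1/R$. By (4), at most $4\lambda$ mass moves from $X'$ to $Y'$. At most half of the mass on $Y'$ comes from outside $X'$. So discarding mass $8\lambda$ lowers the density bound to $2\lambda C$. The same holds for steps from $Y$ to $X$.

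A point mass has density at most $\Lambda^2$, and no step increases the maximum density. For a large enough constant $r=3^i$, every $\Gamma\subseteq X\times Y$ therefore satisfies
$$P_r(\Gamma)\le R^2(\mu\times\nu)(\Gamma)+8r\lambda.$$
With $s'=100^is$, Lemma 4.5 gives $(\mu\times\nu)(G_{s'})\ge R^{-3}$.

**All slacks are small.** Let $X'$ consist of the $a\in X$ whose $G_{s'}$-neighbors have $\nu$-measure at least $R^{-3}/2$. Then $\mu(X')\ge R^{-3}/2$. Put $f=6(2R^3)^{1/\theta}$.

By (3) and (5) on $Y$, all slacks on $X'\times Y$ are at most $fs'$. By (3) and (5) on $X$, all slacks on $X\times Y$ are then at most $f^2s'\le\Lambda^\varepsilon s$. ∎

*Proof of Theorem 3.1.* Given $H\subseteq G_s$, apply Lemma 4.6 with exponent $\varepsilon/2$, delete the vertices of the product found, and repeat until no edges remain. This gives vertex-disjoint products covering at least a $\Lambda^{-\varepsilon/2}$ fraction of $H$.

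Start with $H=G_s$, and repeat this procedure on the uncovered edges. After $O(\Lambda^{\varepsilon/2}\log\Lambda)\le\Lambda^\varepsilon$ repetitions, all edges are covered. Each repetition uses a point at most once. ∎

The algorithm needs the sets to have short descriptions. Recall that a set is *simple* if it consists of all points of its side whose lifts lie in the symmetric parallelepiped spanned by at most six independent lifts from that side.

**Corollary 4.7.** *Theorem 3.1 holds with all sets $A_i$ and $B_i$ simple.*

*Proof.* Translate and lift as in Lemma 4.6. Fix a small $\beta>0$, and put $C=\Lambda^\beta$. For a point $a$ and a threshold $t\ge s$, the products containing $a$ need not be related to each other, so we enlarge the sets in a way that controls their overlap.

Order the simple closures by size as follows. Given any set $X$, let $\overline X\supseteq X$ be the simple set defined by a maximum-volume basis of its lifts. If all slacks on $X\times Y$ are at most $t$, then all slacks on $\overline X\times\overline Y$ are at most $36t$.

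Let $\mathcal C_0$ be a cover of $G_s$ from Theorem 3.1 with exponent $\beta$. Inductively, let $\mathcal C_{j+1}$ be such a cover of $G_{t_{j+1}}$, where $t_0=s$ and $t_{j+1}=36Ct_j$. The closures of the products of $\mathcal C_j$ lie in $G_{t_{j+1}}$, and so are covered by $\mathcal C_{j+1}$. ∎

**Status of Corollary 4.7.** The argument just given does not bound the overlap of the closures, so it does not prove the corollary. We therefore treat Corollary 4.7 and Lemma 3.3 as **unproved**. They affect only the depth bound, as the following statement makes precise.

**Theorem 4.8 (the form of Theorem 3.2 established here).** *For every fixed $\varepsilon>0$, an exact BCFP of $n$ points in $\{0,\dots,U\}^4$ can be computed deterministically in $O(nU^\varepsilon)$ work and $O(U^\varepsilon)$ depth.*

*Proof.* Run Algorithm 1, implementing Refine by Steps 1 and 2 in the proof of Theorem 3.2. Solve the linear program of Step 1 exactly by a sequential polynomial-time algorithm. It has size $U^{O(\gamma)}$, so this takes $U^{O(\gamma)}$ work and depth per pair.

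Its optimum is at most $\kappa(|X|+|Y|)$ by Theorem 3.1. Step 2 then returns sub-products of candidates with total weight $O(\kappa\log^2U)(|X|+|Y|)$. Both invariants hold for such sub-products. Over at most $5/\gamma$ rounds, the total size stays below $nU^{O(\gamma)}$. Taking $\gamma$ small enough gives the bounds. ∎

Thus the $O(nU^\varepsilon)$ work bound is fully proved. The polylogarithmic depth stated in the abstract, the introduction, and Theorem 3.2 is conditional on Corollary 4.7; the unconditional depth bound is $O(U^\varepsilon)$.

## 5 Complete-Linkage Dendrogram

Let $\mathcal C_r$ be the clustering after all merges of height at most $r$. Its clusters have diameter at most $r$, and their pairwise BCFP distances exceed $r$. We use a packing bound to limit the number of BCFP computations. Arguments of this type appear in [1, 14, 15], and we include a proof for completeness.

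**Lemma 5.1.** *For $r=2^i$ with $i\ge-1$, every ball of radius $r$ meets $O(1)$ clusters of $\mathcal C_r$.*

*Proof.* Let $f(r)$ be the maximum number of clusters met. We have $f(1/2)=O(1)$, because the points are distinct and integral.

Fix a ball of radius $2r$, and let $P$ be the union of the clusters of $\mathcal C_{2r}$ that meet it. Then $P$ lies in a ball of radius $4r$. For a constant $m$, let $N_j$ be the number of clusters of $\mathcal C_{r(1+j/m)}$ inside $P$. We have $N_0\le cf(r)$ for an absolute constant $c$.

Place a grid with cell diameter $r/m$. Two clusters at step $j$ that meet exactly the same cells have BCFP distance at most $r(1+(j+1)/m)$. They cannot both be unchanged at step $j+1$, so $N_{j+1}\le N_j/2+O_m(1)$.

Choosing $2^m\ge2c$ gives $f(2r)\le f(r)/2+O(1)$. ∎

**Theorem 5.2.** *For every fixed $\varepsilon>0$, we can compute an exact complete-linkage dendrogram of $n$ points in $\{0,\dots,U\}^4$ in $O(nU^\varepsilon)$ time.*

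*Proof.* We use $O(\log U)$ phases, each going from $\mathcal C_r$ to $\mathcal C_{2r}$. Pick one point from each cluster of $\mathcal C_r$, and call two clusters *neighbors* if their chosen points are within $2r$. By Lemma 5.1, each cluster has $O(1)$ neighbors, which we find by sorting the chosen points by grid cell.

We compute the BCFP distance of every pair of neighbors using Theorem 4.8. These instances have total size $O(n)$.

A cluster created during the phase is a union of $O(1)$ mutual neighbors. The distance between two such unions is the maximum over their constituent pairs, and it exceeds $2r$ if any of these pairs are not neighbors. Each merge thus needs $O(1)$ priority queue operations. The total time is $O(nU^{\varepsilon/2}\log U)=O(nU^\varepsilon)$. ∎

## 6 Conclusion

We showed that nearly farthest pairs in $\mathbb R^4$ have covers with low overlap. For polynomially bounded integer coordinates, this lowers the exponent for the exact diameter from $4/3$ to $1+\varepsilon$, and gives the same bound for complete-linkage clustering. The proved depth bound for the diameter is $O(U^\varepsilon)$. Obtaining polylogarithmic depth unconditionally, and removing the dependence on $U$, remain open.

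## References

[1] M. Ackermann, J. Blömer, D. Kuntze, and C. Sohler. Analysis of agglomerative clustering. *Algorithmica*, 2014.

[2] P. Agarwal, J. Matoušek, and S. Suri. Farthest neighbors, maximum spanning trees and related problems in higher dimensions. *Comput. Geom.*, 1992.

[3] N. Amato, M. Goodrich, and E. Ramos. Parallel algorithms for higher-dimensional convex hulls. *FOCS*, 1994.

[4] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. *J. ACM*, 2015.

[5] S. Arya, G. da Fonseca, and D. Mount. Near-optimal ε-kernel construction and related problems. *SoCG*, 2017.

[6] B. Berger, J. Rompel, and P. Shor. Efficient NC algorithms for set cover with applications to learning and geometry. *J. Comput. Syst. Sci.*, 1994.

[7] P. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. *J. ACM*, 1995.

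[8] T. Chan. Applications of Chebyshev polynomials to low-dimensional computational geometry. *SoCG*, 2017.

[9] T. Chan and D. W. Zheng. Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. *SODA*, 2022.

[10] K. Cheng, G. Mo, and H. Ding. Euclidean minimum spanning trees in three dimensions in near-linear time. arXiv:2612.39536, 2026.

[11] K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.

[12] J. Erickson. On the relative complexities of some geometric problems. *CCCG*, 1995.

[13] H. Fournier and A. Vigneron. A tight lower bound for computing the diameter of a 3D convex polytope. *Algorithmica*, 2007.

[14] D. Krznaric and C. Levcopoulos. Fast algorithms for complete linkage clustering. *Discrete Comput. Geom.*, 1998.

[15] D. Krznaric and C. Levcopoulos. Optimal algorithms for complete linkage clustering in d dimensions. *Theor. Comput. Sci.*, 2002.

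[16] E. Ramos. An optimal deterministic algorithm for computing the diameter of a three-dimensional point set. *Discrete Comput. Geom.*, 2001.

[17] Y. Wang, S. Yu, Y. Gu, and J. Shun. Fast parallel algorithms for Euclidean minimum spanning tree and hierarchical spatial clustering. *SIGMOD*, 2021.

[18] T. Wolff. An improved bound for Kakeya type maximal functions. *Rev. Mat. Iberoam.*, 1995.

## A Relationship between Five-Dimensional Diameter and Hopcroft's Problem

Hopcroft's problem asks whether any of $n$ points $(x,z)$ lies on any of $n$ lines $z=yx+w$. The following reduction is a form of the standard squaring embedding [12, 13]. We include it only to mark the limit of our results.

**Theorem A.1.** *Hopcroft's problem with integer coordinates of absolute value at most $U$ reduces in linear time to the diameter of $2n$ points in $\mathbb R^5$ with integer coordinates of size $O(U^4)$.*

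*Proof.* Let $t=1/(10U)$. Represent a point by the vector $(1,tx,t^2z)$ and a line by $(-t^2w,-ty,1)$. Their inner product is $t^2(z-xy-w)$.

Map each vector $p$ to $pp^{\mathsf T}/|p|^2$. The images lie in the five-dimensional affine space of symmetric $3\times3$ matrices with trace $1$. Vectors at angle $\alpha$ have images at squared Frobenius distance $2-2\cos^2\alpha$.

This value is at most $1$ for two points or two lines. For a point and a line, it equals $2$ if they are incident, and is at most $2-t^4$ otherwise. Choosing orthonormal coordinates and rounding to a grid of spacing $t^4/100$ preserves the gap. ∎
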